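# ABSOLUTE REGULARITY OF CENSORED LINEAR PROCESSES, WITH AN APPLICATION TO KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear process whose transfer function vanishes on the unit circle need not be strong mixing, even when it is Gaussian and its coefficients decrease quickly. We show that censoring removes this obstruction. Suppose that the coefficients satisfy $\sum ra_r^2<\infty$, and that the innovations have finite variance and a positive density whose logarithm has a continuous second derivative bounded below. Then censoring the values outside any bounded interval yields an absolutely regular sequence. No condition on the zeros of the transfer function is needed, and our bound on the mixing rate cannot be improved in general. Consequently, on a bounded set, a density estimate with compactly supported kernel equals the estimate computed from an absolutely regular sequence with the same marginal density. If the process is Gaussian and the coefficients are also summable, it suffices to censor one arbitrarily short interval. For the nonmixing Gaussian process with transfer function $(1-z)^p$, $p>0$ noninteger, the exact mixing rate after censoring outside a bounded interval is $n^{-2p}$.

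*Key words and phrases:* Linear process, absolute regularity, strong mixing, censoring, density estimation, kernel.

## 1. Introduction

Much of the theory of density estimation for time series assumes strong mixing or absolute regularity (see Robinson (1983) and Viennet (1997)). Linear processes fit this theory only in part. The criteria of Gorodetskii (1977), Withers (1981) and Pham and Tran (1985) require a transfer function with no zero in the closed unit disc. The extension in Doukhan (1994, Section 2.3) still requires an invertible filter, and the recent criterion of Heinrichs (2026) requires bounds on derivatives of joint densities. Some restriction is unavoidable. By the theorem of Helson and Sarason (1967), the Gaussian process with transfer function $(1-z)^p$ is not strong mixing for any noninteger $p>0$.

Hallin and Tran (1996) use this example to explain why their results on kernel estimates cannot be derived from theorems on mixing sequences. Later work has also proceeded without mixing, through martingales (Wu and Mielniczuk (2002)), $m$-dependent approximation (Wang and Woodroofe (2014)) or weaker dependence coefficients (Dedecker and Prieur (2005)). An estimate with compactly supported kernel, however, ignores all observations far from the point of interest. We ask whether its summands are mixing even when the process is not.

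To fix the setting, let
$$X_t=\sum_{r=0}^\infty a_rZ_{t-r},\qquad a_0\ne0,\quad \sum_{r=0}^\infty a_r^2<\infty,$$
where the $Z_t$ are i.i.d. with mean zero and variance one. The kernel estimate of the density $f$ of $X_0$ is
$$f_n(x)=(nb_n)^{-1}\sum_{t=1}^nK((x-X_t)/b_n).$$
Each summand has the form $h(X_t)$, where $h$ is constant outside a bounded set if $K$ has compact support. We write $\beta_h(n)$ and $\alpha_h(n)$ for the absolute regularity and strong mixing coefficients of $\{h(X_t)\}$, and put
$$\Delta_n=\Big(\sum_{r\ge n}(r-n+1)a_r^2\Big)^{1/2}.$$

Section 2 contains the assumptions and the main lemmas. In Section 3 we assume that the innovation density is positive and regular (Assumption 1) and that $\sum ra_r^2<\infty$ (Assumption 2). Theorem 3.1 shows that $\beta_h(n)\le C\Delta_n$ whenever $h$ is constant near $-\infty$ and near $+\infty$. The transfer function may have zeros inside the circle, and zeros of any order on it. For compactly supported kernels, Theorem 3.2 deduces that $f_n$ coincides on any bounded set with the estimate computed from an absolutely regular sequence with density $f$. Hallin and Tran (1996) approximate $f_n$ using a $q$-dependent sequence with density $f$. Here the two estimates are equal.

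Section 4 treats Gaussian processes whose coefficients are also summable. The same bound then holds as soon as $h$ is constant on some interval. This covers the Tobit transformation $h(x)=\max(x,0)$.

In Section 5 we show that the bound $\Delta_n$ is attained, and we find the exact rate for the Gaussian example $(1-z)^p$. We also show that loss of information alone is not enough: for some $p$, reduction modulo one leaves this example nonmixing.

If $h$ is a step function and the coefficients decrease quickly, absolute regularity follows from a routine coupling, because a small change in $X_t$ rarely changes $h(X_t)$. That argument fails when $h$ is one-to-one on an interval. We know of no earlier result showing that such functions restore mixing.

Our method is as follows. The past acts on the future as a small shift. A change of the innovations that reproduces this shift exactly may be too large to go unnoticed. But the shift need not be reproduced at censored times, and this freedom acts like a random diagonal matrix added to the covariance matrix. We bound the mean of the inverse of the sum by a feedback construction, modelled on mean square stabilization over erasure channels (Sinopoli *et al.* (2004), Elia (2005)). Integration by parts converts this into a bound in total variation.

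Throughout, $C$ and $c$ are positive constants which may change from line to line. We write $A^*$ for the transpose of $A$, $\|A\|_2^2$ for the sum of its squared entries, and $\|v\|$ for the Euclidean norm. Inequalities between symmetric matrices refer to quadratic forms. The function $h$ is real and Borel, and acts on vectors coordinatewise. The total variation distance between two laws, or between the laws of two random vectors, is denoted by $d$.

## 2. Preliminaries

Recall that $\beta_h(n)$ is the total variation distance between the joint law of $(h(X_t))_{t\le0}$ and $(h(X_t))_{t\ge n}$ and the product of their laws. It is the limit of the corresponding distances for finite blocks. Both $\alpha_h$ and $\beta_h$ are nonincreasing, and $2\alpha_h\le\beta_h$ (see Bradley (2005)).

ASSUMPTION 1. The innovations have a positive, twice continuously differentiable density $g$, and $(\log g)''\ge-C_1$ for some $C_1>0$.

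ASSUMPTION 2. The coefficients satisfy $\sum ra_r^2<\infty$.

Assumption 1 holds for the normal, logistic and Student laws, and for any convolution with a normal law. It is more restrictive than the condition that Hallin and Tran (1996) place on the innovations. Assumption 2 is weaker than their condition $|a_r|=O(r^{-(4+\delta)})$, under which $\Delta_n=O(n^{-(3+\delta)})$.

Let $a(z)=\sum a_rz^r$ and $\gamma_k=\operatorname{Cov}(X_0,X_k)$. The letter $I$ will denote a finite interval of integers, and $\Sigma=(\gamma_{s-t})_{s,t\in I}$. Then
$$\langle v,\Sigma v\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}|a(e^{i\theta})|^2\Big|\sum_{t\in I}v_te^{it\theta}\Big|^2d\theta.\tag{2.1}$$
Since $a$ is a nonzero element of the Hardy space $H^2$, the function $\log|a(e^{i\theta})|$ is integrable (see Duren (1970), Chapter 2). In particular, $\Sigma$ is positive definite.

LEMMA 2.1. *For every integer $M\ge1$ and every $\epsilon>0$, there is a bounded analytic function $S(z)=1+\sum_{r\ge M}s_rz^r$ on the unit disc, with real coefficients, such that $\sum_{r\ge M}s_r^2\le\epsilon$ and $|S|\le C|a|$ almost everywhere on the circle.*

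PROOF. For $\eta>0$, let $O_\eta$ be the outer function with boundary modulus $\min(1,|a|/\eta)$ and $O_\eta(0)>0$. Its coefficients are real because this modulus is even in $\theta$. By dominated convergence, as $\eta\to0$,
$$\log O_\eta(0)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\min(1,|a(e^{i\theta})|/\eta)\,d\theta\to0.$$
Since $|O_\eta|\le1$, the squared $H^2$ norm of $O_\eta-1$ is at most $2-2O_\eta(0)$, which tends to zero.

Let $Q_\eta$ be the Taylor polynomial of degree $M-1$ of $1/O_\eta$. Its coefficients depend continuously on the first $M$ coefficients of $O_\eta$, so $Q_\eta\to1$ uniformly on the circle. Take $S=O_\eta Q_\eta$ with $\eta$ small. □

The matrices $\Sigma^{-1}$ are unbounded as $I$ grows if $a$ has a continuous zero on the circle. The next lemma shows that a sparse random diagonal term makes the inverse bounded in the mean.

LEMMA 2.2. *Let $\{\mathcal G_t\}$ be a filtration. For $t\in I$, let $\xi_t$ be a $\mathcal G_t$-measurable variable with values in $\{0,1\}$. Suppose that, for some $M\ge1$ and $c_0>0$,*
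$$\pi_t:=P(\xi_t=1\mid\mathcal G_{t-M})\ge c_0,\qquad t\in I.$$
*Then*
$$E\langle m,(\Sigma+\operatorname{diag}(\xi_t))^{-1}m\rangle\le C\|m\|^2,\qquad m\in\mathbb R^I,$$
*where $C$ depends only on $a$, $M$ and $c_0$.*

PROOF. Take $S$ from Lemma 2.1 with $\epsilon=c_0/(2M)$. Let $T$ be the $I\times I$ matrix with entries $T_{tu}=s_{t-u}$ if $t-u\ge M$, and zero otherwise. Its operator norm is at most $\sup|S-1|$. By Parseval's identity and (2.1),
$$\|(\mathrm{Id}+T)^*v\|^2\le C\langle v,\Sigma v\rangle.\tag{2.2}$$
Define, recursively in $t\in I$,
$$\eta_t=m_t+\mu_t,\qquad \mu_t=\Big(\frac{\xi_t}{\pi_t}-1\Big)(T\eta)_t,\qquad \zeta_t=-\frac{\xi_t}{\pi_t}(T\eta)_t.$$
These variables are bounded, and
$$m=(\mathrm{Id}+T)\eta+\zeta.\tag{2.3}$$
Since $(T\eta)_t$ is $\mathcal G_{t-M}$-measurable, we have $E(\mu_t\mid\mathcal G_{t-M})=0$ and
$$\max(E\mu_t^2,E\zeta_t^2)\le c_0^{-1}E(T\eta)_t^2.\tag{2.4}$$
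The $\mu_t$ with indices in one residue class modulo $M$ are orthogonal. Splitting each coordinate of $T\mu$ into $M$ such classes gives
$$E\|T\mu\|^2\le M\epsilon\,E\|\mu\|^2\le\tfrac12E\|T\eta\|^2.$$
Also $E\|T\eta\|^2=\|Tm\|^2+E\|T\mu\|^2$, because $E\mu=0$. Hence $E\|T\eta\|^2\le2\|Tm\|^2$, and (2.4) yields
$$E(\|\eta\|^2+\|\zeta\|^2)\le C\|m\|^2.\tag{2.5}$$

Now let $v=(\Sigma+\operatorname{diag}(\xi_t))^{-1}m$. By (2.3), (2.2) and the identity $\zeta_t=\xi_t\zeta_t$,
$$\langle m,v\rangle\le C(\|\eta\|^2+\|\zeta\|^2)^{1/2}\Big(\langle v,\Sigma v\rangle+\sum_t\xi_tv_t^2\Big)^{1/2}.$$
The last factor equals $\langle m,v\rangle^{1/2}$. The lemma follows from (2.5). □

The following is a finite dimensional form of the standard second moment formula for the divergence operator (see Nualart (2006), Section 1.3, for the Gaussian case). Write $\mathbf Z=(Z_1,\dots,Z_k)^*$.

LEMMA 2.3. *Suppose Assumption 1 holds. Let $\Phi:\mathbb R^k\to[-1,1]$ and $V:\mathbb R^k\to\mathbb R^k$ be smooth and bounded, with bounded first derivatives. Let $J_V$ be the Jacobian matrix of $V$. Then*
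$$\big(E\langle\nabla\Phi,V\rangle(\mathbf Z)\big)^2\le C_1E\|V(\mathbf Z)\|^2+E\operatorname{tr}\big(J_V(\mathbf Z)^2\big).$$

PROOF. First let $V$ have compact support. Put $\ell=-g'/g$ and $\mathcal DV=\sum_j(\ell(z_j)V_j-\partial_jV_j)$. Integration by parts gives $E\langle\nabla\Psi,V\rangle=E(\Psi\,\mathcal DV)$ for every continuously differentiable $\Psi$. Moreover,
$$\partial_i\mathcal DV=\ell'(z_i)V_i+\mathcal D(\partial_iV).$$
Integrating by parts twice,
$$E(\mathcal DV)^2=\sum_iE(V_i\,\partial_i\mathcal DV)=\sum_iE\big(\ell'(Z_i)V_i^2\big)+\sum_{i,j}E(\partial_jV_i\,\partial_iV_j).$$
Since $\ell'\le C_1$, the result follows from the Cauchy–Schwarz inequality.

In general, multiply $V$ by $\varphi(z/N)$, where $\varphi$ is smooth, compactly supported and equal to one near zero. Then let $N\to\infty$ and use bounded convergence. □

For the main lemma we need the following objects. Let $A$ be an $I\times k$ matrix of full row rank, and let $H$ be a matrix with rows indexed by $I$ and at most countably many columns, such that
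$$\Sigma=AA^*+HH^*.\tag{2.6}$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi'$ of compact support. We suppose that, for some $\rho>0$,
$$h\text{ is constant on }(x-2\rho,x+2\rho)\text{ whenever }\chi(x)>0.\tag{2.7}$$
For $u\in\mathbb R^I$, put $D(u)=\operatorname{diag}(\chi(u_t))$ and $G(u)=(\Sigma+D(u)^2)^{-1}$.

LEMMA 2.4. *Suppose Assumption 1, (2.6) and (2.7) hold, and let $U=A\mathbf Z$. Assume that*
$$E\langle m,G(U)m\rangle\le C_0\|m\|^2\quad\text{for all }m\in\mathbb R^I.\tag{2.8}$$
*Then, for all $m\in\mathbb R^I$,*
$$d\big(h(U+m),h(U)\big)\le C(\|m\|+\|H\|_2^2),$$
*where $C$ depends only on $C_0$, $C_1$, $\chi$ and $\rho$.*

PROOF. Since $d\le1$, we may assume $\|m\|\le\rho$. Let $F_0$ be a Borel function on $\mathbb R^I$ with $|F_0|\le1$. Let $F$ be the convolution of $F_0\circ h$ with a smooth probability density supported in $[-\epsilon,\epsilon]^I$, where $\epsilon\le\rho/2$. Because $U$ has a density, it suffices to bound $|EF(U+m)-EF(U)|$ uniformly in $F_0$ and $\epsilon$. By (2.7),
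$$D(u)\nabla F(u+\theta m)=0,\qquad u\in\mathbb R^I,\quad0\le\theta\le1.\tag{2.9}$$

Define the following functions of $u$:
$$G_+=(AA^*+D^2)^{-1},\qquad v=G_+m,\qquad w=AA^*v=m-D^2v,$$
$$\kappa=\operatorname{tr}(H^*GH),\qquad q=\langle m,Gm\rangle+\sum_tm_t^2G_{tt}.$$
By (2.8),
$$Eq(U)\le2C_0\|m\|^2,\qquad E\kappa(U)\le C_0\|H\|_2^2.\tag{2.10}$$
Fix a smooth function $\omega_0$ with values in $[0,1]$, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. Put $\omega=\omega_0(\kappa)$ and $y=\nabla\omega$. We shall apply Lemma 2.3 to
$$V(z)=\omega(Az)\,A^*v(Az).$$
This field is smooth and bounded, with bounded derivatives, because $AA^*$ is positive definite. We claim that
$$\|V(z)\|^2+|\operatorname{tr}(J_V(z)^2)|\le Cq(Az).\tag{2.11}$$

Both terms vanish where $\kappa\ge1/2$, so suppose $\kappa<1/2$. Since $HH^*\le\kappa G^{-1}$, relation (2.6) gives $G_+\le2G$. Therefore
$$\|A^*v\|^2+\|Dv\|^2=\langle m,G_+m\rangle\le2q,\qquad v_t^2\le(G_+)_{tt}\langle m,G_+m\rangle\le4qG_{tt}.\tag{2.12}$$
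This bounds the first term in (2.11).

Next let $k_t=\|H^*Ge_t\|^2$, where $e_t$ is a coordinate vector. Then $\partial_t\kappa=-2\chi(u_t)\chi'(u_t)k_t$, so $|y_t|\le C\chi(u_t)k_t$. Furthermore,
$$\sum_t\chi(u_t)^2k_t=\operatorname{tr}(H^*GD^2GH)\le\kappa,\qquad k_t\le\kappa G_{tt}.$$
Consequently,
$$\|Dy\|\le C,\qquad\langle y,m\rangle^2\le C\Big(\sum_t\chi(u_t)^2k_t\Big)\Big(\sum_tm_t^2k_t\Big)\le Cq.\tag{2.13}$$

Let $L=\operatorname{diag}(2\chi'(u_t)v_t)$ and $Q=\mathrm{Id}-DG_+D$. Then $0\le Q\le\mathrm{Id}$ and $AA^*G_+D=DQ$. The Jacobian matrix of $u\mapsto\omega v$ is $J=vy^*-\omega G_+DL$. Hence $J_V=A^*JA$ and $AA^*J=wy^*-\omega DQL$. It follows that
$$\operatorname{tr}(J_V^2)=\langle y,w\rangle^2-2\omega\langle Dy,QLw\rangle+\omega^2\operatorname{tr}\big((QLD)^2\big).$$
By (2.12) and (2.13), the three terms satisfy
$$\langle y,w\rangle^2\le2\langle y,m\rangle^2+2\|Dy\|^2\|Dv\|^2\le Cq,$$
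$$|\langle Dy,QLw\rangle|\le C\|Lw\|\le C\Big(\sum_tv_t^2m_t^2\Big)^{1/2}+C\|Dv\|^2\le Cq,$$
$$\big|\operatorname{tr}\big((QLD)^2\big)\big|\le\|LD\|_2^2\le C\|Dv\|^2\le Cq.$$
This proves (2.11).

Now take $\Phi(z)=F(Az+\theta m)$ with $0\le\theta\le1$. By (2.9), with $u=Az$,
$$\langle\nabla\Phi,V\rangle=\omega(u)\langle\nabla F(u+\theta m),m-D^2v\rangle=\omega(u)\frac{\partial}{\partial\theta}F(u+\theta m).$$
Apply Lemma 2.3, (2.11) and (2.10), and integrate over $\theta$. This gives
$$\big|E[\omega(U)\{F(U+m)-F(U)\}]\big|\le C\|m\|.$$
Finally, $E(1-\omega(U))\le P(\kappa(U)>1/4)\le4C_0\|H\|_2^2$ by (2.10). □

## 3. Absolute regularity: the general case

Fix $1\le n\le N$ and let $I=\{n,\dots,N\}$. For $t\in I$, split $X_t=U_t+m_t$, where
$$U_t=\sum_{s=1}^ta_{t-s}Z_s,\qquad m_t=\sum_{j\ge0}a_{t+j}Z_{-j}.\tag{3.1}$$
Then $U=A\mathbf Z$ with $k=N$, and $A$ has full row rank because $a_0\ne0$. Relation (2.6) holds with $H=(a_{t+j})_{t\in I,\,j\ge0}$. Also,
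$$E\|m\|^2=\|H\|_2^2\le\Delta_n^2.\tag{3.2}$$

LEMMA 3.1. *Suppose Assumptions 1–2 and (2.7) hold. If the vector $U$ in (3.1) satisfies (2.8) for every $N\ge n$, then $\beta_h(n)\le C\Delta_n$, where $C$ depends only on $C_0$, $C_1$, $\chi$ and $\rho$.*

PROOF. We may assume $\Delta_n\le1$. For $x\in\mathbb R^I$, let $P_x$ be the law of $h(U+x)$. Given $\mathcal F_0=\sigma(Z_s,s\le0)$, the vector $(h(X_t))_{t\in I}$ has law $P_m$. Its absolute regularity coefficient with respect to $\mathcal F_0$ is therefore
$$E\,d(P_m,EP_m)\le2E\,d(P_m,P_0)\le C(\Delta_n+\Delta_n^2),$$
by Lemma 2.4 and (3.2). The variables $h(X_t)$, $t\le0$, are $\mathcal F_0$-measurable. Let $N\to\infty$. □

THEOREM 3.1. *Suppose Assumptions 1–2 hold. Let $R>0$, and let $h$ be constant on each of $(-\infty,-R)$ and $(R,\infty)$. Then $\{h(X_t)\}$ is absolutely regular, and*
$$\beta_h(n)\le C\Delta_n,\qquad n\ge1,$$
*where $C$ depends only on the coefficients, $g$ and $R$.*

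PROOF. Choose $\chi$ equal to zero on $[-R-2,R+2]$ and to one outside $(-R-3,R+3)$. Then (2.7) holds with $\rho=1$.

Let $\xi_t=1(|U_t|\ge R+3)$ and $\mathcal G_t=\sigma(Z_s,s\le t)$. The variable $U_t-a_0Z_t$ is $\mathcal G_{t-1}$-measurable. Whatever its sign,
$$P(\xi_t=1\mid\mathcal G_{t-1})\ge\min\{P(a_0Z_1\ge R+3),\,P(a_0Z_1\le-R-3)\}>0.$$
Since $\chi(U_t)^2\ge\xi_t$ and inversion reverses the order of positive definite matrices, Lemma 2.2 with $M=1$ gives (2.8). The constant $C_0$ does not depend on $n$ or $N$. Apply Lemma 3.1, and note that $\Delta_n\to0$ by Assumption 2. □

We turn to the kernel estimate. Let $\{Y_t\}$ be i.i.d., independent of $\{Z_t\}$, with the conditional law of $X_0$ given $|X_0|>R$. Define
$$\tilde X_t=X_t1(|X_t|\le R)+Y_t1(|X_t|>R),$$
and let $\tilde f_n$ be the kernel estimate computed from $\tilde X_1,\dots,\tilde X_n$.

THEOREM 3.2. *Suppose Assumptions 1–2 hold and $K$ vanishes outside $[-1,1]$. Then $\{\tilde X_t\}$ is stationary, has marginal density $f$, and is absolutely regular with coefficients at most $C\Delta_n$. Moreover,*
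$$f_n(x)=\tilde f_n(x)\quad\text{whenever }|x|+b_n\le R.$$

PROOF. Stationarity and the form of the marginal density are immediate. Let $h(x)=x$ for $|x|\le R$, and $h(x)=R+1$ otherwise. Then $\tilde X_t$ is a function of $(h(X_t),Y_t)$. Adjoining an independent i.i.d. sequence does not change $\beta_h(n)$, since it multiplies the joint law and the product law by the same measure. Theorem 3.1 therefore gives the bound.

If $\tilde X_t\ne X_t$, both variables lie outside $[-R,R]$, and neither contributes to the estimate at $x$. □

*Remark 3.1.* A theorem on kernel estimates for absolutely regular sequences now applies to $f_n$ on bounded sets, provided its other hypotheses hold for $\{\tilde X_t\}$. The rate condition $\sum\beta(n)<\infty$, for example, holds if $|a_r|=O(r^{-2-\delta})$ for some $\delta>0$. Uniform boundedness of the bivariate densities, established in Lemma 5.1 of Hallin and Tran (1996), also passes to $\{\tilde X_t\}$. Indeed, the density of $(\tilde X_0,\tilde X_k)$ equals that of $(X_0,X_k)$ on $[-R,R]^2$, and is at most $f(x)f(y)/P(|X_0|>R)^2$ elsewhere.

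## 4. Absolute regularity: the Gaussian case

If only a bounded interval is censored, the conditional probability of censoring given the past is no longer bounded below. We get around this by considering well separated times, and by conditioning only on which of them are censored.

LEMMA 4.1. *Let $(U_t)_{t\in I}$ be a centered normal vector with*
$$\gamma_0/2\le\operatorname{Var}U_t\le\gamma_0,\qquad|\operatorname{Cov}(U_s,U_t)|\le c_{|s-t|},\qquad\sum_kc_k<\infty.$$
*Let $J$ be a bounded interval of positive length. Then*
$$E\langle m,(\Sigma+\operatorname{diag}(1_J(U_t)))^{-1}m\rangle\le C\|m\|^2,\qquad m\in\mathbb R^I,$$
*where $C$ depends only on $a$, $\{c_k\}$ and $J$.*

PROOF. Choose $M\ge1$ with $\sum_{k\ge M}c_k\le\gamma_0/16$. Let $\Lambda\subset I$ be a set whose points are at least $M$ apart, and let $t\in\Lambda$. Let $\mathcal E$ be an event which specifies, for each $s\in\Lambda\setminus\{t\}$, whether or not $U_s\in J$. We first show that
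$$P(U_t\in J\mid\mathcal E)\ge c.\tag{4.1}$$
The argument is a contraction in the manner of Dobrushin (1968).

Let $\bar U_s$ be $U_s$ divided by its standard deviation. In each row of the correlation matrix of $(\bar U_s)_{s\in\Lambda}$, the off-diagonal entries have absolute sum at most $1/4$. Solve the normal equations by a Neumann series. It follows that, given the other coordinates in $\Lambda$, the variable $\bar U_s$ is normal with variance in $[11/12,1]$ and mean
$$\nu_s=\sum_{u\in\Lambda\setminus\{s\}}b_{su}\bar U_u,\qquad\sum_u|b_{su}|\le1/3.$$
Conditioning on $\mathcal E$ as well leaves this normal law unchanged if $s=t$. Otherwise it restricts the law to $\{U_s\in J\}$ or to $\{U_s\notin J\}$. On the first of these events, $\bar U_s$ is bounded. The second has probability bounded below, uniformly in $\nu_s$.

In all cases, then, the conditional mean of $|\bar U_s|$ is at most $|\nu_s|+C$. Thus the finite number $e=\max_{s\in\Lambda}E(|\bar U_s|\mid\mathcal E)$ satisfies $e\le e/3+C$. Hence $E(|\nu_t|\mid\mathcal E)\le C$. By Markov's inequality, $|\nu_t|\le2C$ with conditional probability at least $1/2$, and (4.1) follows.

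Now let $\{\varepsilon_t\}$ be independent fair $\{0,1\}$-valued variables, independent of $U$. Put
$$\lambda_t=\varepsilon_t\prod_{j=1}^{M-1}(1-\varepsilon_{t-j}),\qquad\xi_t=\lambda_t1_J(U_t)\quad(t\in I).$$
Let $\mathcal G_t$ be generated by the $\varepsilon_s$ and $\xi_s$ with $s\le t$. The points of
$$\{s\in I:s\le t-M,\ \lambda_s=1\}\cup\{t\}$$
are at least $M$ apart, and $\lambda_t$ is independent of $(U,\mathcal G_{t-M})$. By (4.1),
$$P(\xi_t=1\mid\mathcal G_{t-M})\ge2^{-M}c.$$
Since $\xi_t\le1_J(U_t)$, Lemma 2.2 completes the proof. □

THEOREM 4.1. *Suppose the innovations are normal, Assumption 2 holds and $\sum|a_r|<\infty$. If $h$ is constant on some nonempty open interval, then $\beta_h(n)\le C\Delta_n$ for all $n\ge1$.*

PROOF. Let $h$ be constant on $(x_0-4\rho,x_0+4\rho)$. Choose $\chi$ equal to one on $J=[x_0-\rho,x_0+\rho]$ and to zero outside $(x_0-2\rho,x_0+2\rho)$. Then (2.7) holds.

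We may assume $\Delta_n^2\le\gamma_0/2$, since otherwise the bound is trivial. The vector $U$ in (3.1) then satisfies the conditions of Lemma 4.1 with $c_k=\sum_r|a_ra_{r+k}|$. As $\chi^2\ge1_J$, relation (2.8) holds with a constant independent of $n$ and $N$. Apply Lemma 3.1. □

## 5. Exact rates and a counterexample

The innovations are normal throughout this section. For lower bounds, $h$ must retain some linear information about the process.

ASSUMPTION 3. There is a bounded Lipschitz function $\phi=\phi_0\circ h$, with $\phi_0$ Borel, such that $E[X_0\phi(X_0)]\ne0$.

This holds for $h(x)=x1(|x|\le R)$: take a nonzero Lipschitz function $\phi\ge0$ supported in $[0,R]$. It also holds for the kernel summand $h(y)=K((x-y)/b)$ if $K$ is a Lipschitz density supported in $[-1,1]$ and $|x|>b$.

LEMMA 5.1. *Suppose Assumption 3 holds and $k^\nu\gamma_k$ has a finite nonzero limit for some $\nu>1$. Then $\alpha_h(n)\ge cn^{1-\nu}$.*

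PROOF. We may assume $E\phi(X_0)=0$. Note that
$$\vartheta:=E\phi'(X_0)=E[X_0\phi(X_0)]/\gamma_0\ne0.$$
We use Gebelein's inequality: the correlation between functions of two jointly normal variables is at most, in absolute value, that of the variables themselves. It shows that the sums
$$S^\pm=n^{-1/2}\sum_{t=n}^{2n-1}\phi(X_{\pm t})$$
have bounded second moments.

Let $E_\theta$ refer to the normal law obtained by multiplying the covariances between the two blocks by $\theta\in[0,1]$. Differentiating its density in $\theta$ and integrating by parts gives the usual interpolation formula
$$\operatorname{Cov}(\sin\lambda S^-,\sin\lambda S^+)=\frac{\lambda^2}{n}\sum_{s,t=n}^{2n-1}\gamma_{s+t}\int_0^1E_\theta\big[\phi'(X_{-s})\phi'(X_t)\cos\lambda S^-\cos\lambda S^+\big]\,d\theta.$$
Since $\phi'$ is bounded and $|1-\cos x\cos y|\le(x^2+y^2)/2$, each expectation on the right equals
$$\vartheta^2+O(|\gamma_{s+t}|)+O(\lambda^2),$$
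uniformly in $n$, $s$, $t$ and $\theta$.

Fix $\lambda>0$ small. For large $n$, all these expectations exceed $\vartheta^2/2$, and all the $\gamma_{s+t}$ have the same sign and are of order $n^{-\nu}$. The covariance is thus at least $cn^{1-\nu}$ in absolute value. It is also at most $4\alpha_h(2n)$. Monotonicity of $\alpha_h$ completes the proof. □

THEOREM 5.1. *Let $a_r=(r+1)^{-\nu}$ with $\nu>1$, and let $h(x)=x1(|x|\le R)$ with $R>0$. Then*
$$c\Delta_n\le\alpha_h(n)\le\beta_h(n)\le C\Delta_n.$$

PROOF. Here $k^\nu\gamma_k\to\sum a_r$, and $\Delta_n$ is of order $n^{1-\nu}$. Combine Lemma 5.1 with Theorem 3.1. □

Thus the rate in Theorems 3.1 and 4.1 cannot be improved in general. We now consider the example $a(z)=(1-z)^p$. For $p>-1/2$, the Fourier coefficients of $|1-e^{i\theta}|^{2p}$ are
$$\gamma_k=\frac{(-1)^k\,\Gamma(2p+1)}{\Gamma(p+k+1)\,\Gamma(p-k+1)}.$$
For noninteger $p$, the reflection formula and the beta integral give
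$$\gamma_k=-\frac{\sin\pi p}{\pi}\int_0^1u^{k-p-1}(1-u)^{2p}\,du,\qquad k>p.\tag{5.1}$$
So, for $k>p$, the $\gamma_k$ have a constant sign $\sigma$ and $|\gamma_k|$ decreases. Moreover, $k^{2p+1}\gamma_k$ has a finite nonzero limit.

For $p>0$, Theorem 4.1 gives the rate $\Delta_n$, which is of order $n^{-p}$. The true rate is its square, because the past is censored as well as the future.

THEOREM 5.2. *Let $a(z)=(1-z)^p$, where $p>0$ is not an integer. If $h$ is constant on some nonempty open interval, then $\beta_h(n)\le Cn^{-2p}$. If Assumption 3 also holds, then*
$$cn^{-2p}\le\alpha_h(n)\le\beta_h(n)\le Cn^{-2p}.$$

PROOF. The lower bound is Lemma 5.1 with $\nu=2p+1$.

For the upper bound, fix an integer $n_0>p$ with $|\gamma_{2n_0}|\le\gamma_0/2$. Let $N\ge n\ge n_0$ and $I=\{n,\dots,N\}$. The vectors $X^\pm=(X_{\pm t})_{t\in I}$ both have covariance matrix $\Sigma$. Their cross-covariance matrix is $\sigma\Theta$, where $\Theta=(|\gamma_{s+t}|)_{s,t\in I}$.

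By (5.1), $\Theta$ is nonnegative definite, and
$$\operatorname{tr}\Theta\le\sum_{t\ge n}|\gamma_{2t}|\le Cn^{-2p}.\tag{5.2}$$
The matrix $2(\Sigma-\Theta)$ is the covariance matrix of $X^+-\sigma X^-$, so it is positive definite by (2.1). Put $A=(\Sigma-\Theta)^{1/2}$ and $H=\Theta^{1/2}$. Let $\mathbf Z^+$, $\mathbf Z^-$ and $\zeta$ be independent standard normal vectors, and let $m=H\zeta$. Then $(X^+,X^-)$ has the law of
$$(A\mathbf Z^++m,\ A\mathbf Z^-+\sigma m).$$

The vector $U=A\mathbf Z^+$ satisfies the conditions of Lemma 4.1 with $c_k=|\gamma_k|+|\gamma_{2n_0+k}|$. Choose $\chi$ and $J$ as in the proof of Theorem 4.1, and let $P_x$ be the law of $h(U+x)$. Lemma 2.4 gives
$$d(P_x,P_0)\le C(\|x\|+\operatorname{tr}\Theta),\qquad x\in\mathbb R^I.$$

Let $m'$ be an independent copy of $m$. The joint law of $h(X^+)$ and $h(X^-)$ differs from the product of their laws by
$$\tfrac12E\big[(P_m-P_{m'})\otimes(P_{\sigma m}-P_{\sigma m'})\big].$$
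Their distance is therefore at most
$$E\big[d(P_m,P_{m'})\,d(P_{\sigma m},P_{\sigma m'})\big]\le CE(\|m\|+\|m'\|+\operatorname{tr}\Theta)^2\le Cn^{-2p},$$
by (5.2) and the identity $E\|m\|^2=\operatorname{tr}\Theta$. Letting $N\to\infty$ gives $\beta_h(2n)\le Cn^{-2p}$. The theorem follows by monotonicity. □

One might expect every function which is not one-to-one to have the same effect. This is false, even for a function which takes each of its values infinitely often.

THEOREM 5.3. *Let $a(z)=(1-z)^p$, where $p>0$ has fractional part in $(1/2,1)$. Let $h(x)$ be the fractional part of $x$. Then $\{h(X_t)\}$ is not strong mixing.*

PROOF. Let $\{V_t\}$ be any stationary ergodic Gaussian sequence. For either choice of sign,
$$\frac1N\sum_{j=1}^Ne^{2\pi i(V_t-V_{t\pm j})}\to e^{2\pi iV_t}\,Ee^{-2\pi iV_0}\quad\text{a.s.},$$
and the expectation is not zero. Hence $h(V_t)$ is almost surely a function of the variables $h(V_s-V_{s-1})$ with $s\le t$, and also of those with $s>t$. So strong mixing of $\{h(V_t-V_{t-1})\}$ implies strong mixing of $\{h(V_t)\}$.

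Write $p=k-\nu$, where $k$ is an integer and $0<\nu<1/2$. Let $\{W_t\}$ be the linear process with transfer function $(1-z)^{-\nu}$. Then $\{X_t\}$ is the $k$-th difference of $\{W_t\}$. If $\{h(X_t)\}$ were strong mixing, $k$ applications of the preceding paragraph would show that $\{\sin2\pi W_t\}$ is strong mixing.

We rule this out by a long memory argument that goes back to Rosenblatt (1961); see also Bai and Taqqu (2016). By (5.1), the covariances $r_j$ of $\{W_t\}$ are asymptotic to a positive multiple of $j^{2\nu-1}$. The Hermite expansion gives
$$\sin2\pi W_t=\vartheta W_t+W_t^\circ,\qquad\vartheta=2\pi e^{-2\pi^2r_0}\ne0,$$
with $EW_t^\circ=0$ and $|\operatorname{Cov}(W_0^\circ,W_j^\circ)|\le Cr_j^2$. A sum of $n$ consecutive $W_t^\circ$ therefore has variance $o(n^{1+2\nu})$. It follows that
$$n^{-\nu-1/2}\Big(\sum_{t=n}^{2n-1}\sin2\pi W_{-t},\ \sum_{t=n}^{2n-1}\sin2\pi W_t\Big)$$
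converges in law to a normal vector whose covariance is a positive multiple of $\int_1^2\int_1^2(s+t)^{2\nu-1}\,ds\,dt$. Under strong mixing, the two coordinates of the limit would be independent. This is a contradiction. □

*Remark 5.1.* Our proofs of absolute regularity use an interval on which $h$ is constant. They do not cover the normal kernel, for which $h$ is two-to-one and nowhere locally constant. Whether its summands are mixing for the process of Theorem 5.2 is left open.
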